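\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A short proof of the local semicircle law\\ with imprimitive variance matrix}
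\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the local semicircle law of Ajanki, Erd\H{o}s and Kr\"uger. It concerns $N\times N$ Hermitian matrices with independent centred entries whose normalized moments are bounded. The variance matrix is doubly stochastic, has entries at most $1/M\le N^{-\delta}$, and has spectrum in $\{-1\}\cup[-\rho,\rho]\cup\{1\}$ for a fixed $\rho<1$. For $|z|\le10$ and $\Im z\ge M^{-1+\gamma}$ we obtain the entrywise law, the averaged law, and the improved bound outside the spectrum. No earlier local law or fluctuation averaging theorem is used. The usual high moment expansion is replaced by a bisection argument borrowed from learning theory, which needs only Burkholder's inequality.
\end{abstract}

\section{Model and results}

A local semicircle law describes the resolvent of a random matrix at spectral parameters close to the real axis. Erd\H{o}s, Knowles, Yau and Yin \cite{EKYY} proved such a law for doubly stochastic variance matrices, but their bounds degenerate near the origin when the variance matrix has the eigenvalue $-1$. This happens for
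\[
\bH=\begin{bmatrix}\mathbf 0&\bX^*\\ \bX&\mathbf 0\end{bmatrix},
\]
where $\bX$ is square and the origin corresponds to the hard edge of $\bX^*\bX$. Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK} covered this case by showing how to modify the proof in \cite{EKYY}. In this note we prove their theorem from the beginning, replacing both the modification and the long argument that it modifies.

Let $\bH=(h_{ij})_{i,j=1}^N$ be a real symmetric or complex Hermitian matrix whose entries $h_{ij}$, $i\le j$, are independent. We assume that
\begin{equation}\label{moments}
\E\,h_{ij}=0,\qquad s_{ij}:=\E|h_{ij}|^2,\qquad \E|h_{ij}|^p\le C_p\,s_{ij}^{p/2}\quad\text{for all }p\ge2,
\end{equation}
and that the variance matrix $\bS=(s_{ij})$ has the following properties:
\begin{itemize}
\item[(A1)] $s_{ij}\le M^{-1}$ for some $M=M_N$ with $N^\delta\le M\le N$;
\item[(A2)] $\sum_j s_{ij}=1$ for every $i$;
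\item[(A3)] $\operatorname{Spec}(\bS)\subset\{-1\}\cup[-\rho,\rho]\cup\{1\}$.
\end{itemize}
Here $C_p$, $\delta>0$ and $\rho\in(0,1)$ do not depend on $N$. The eigenvalues $\pm1$ may be multiple. For $z=E+\ii\eta$ with $\eta>0$ put
\[
\bG(z):=(\bH-z)^{-1},\qquad m(z):=\int_{-2}^2\frac{\varrho(x)\,\mathrm dx}{x-z},\qquad \varrho(x):=\frac{\sqrt{4-x^2}}{2\pi}.
\]
Recall that $m+1/m+z=0$, $\Im m>0$ and $|m|<1$.

As in \cite{EKYY}, for non-negative $X$ and $Y$ we write $X\prec Y$ if for all $\eps,D>0$ we have $\mathbb P(X>N^\eps Y)\le N^{-D}$ once $N\ge N_0$. The threshold $N_0$ may depend on $\eps$, $D$ and the fixed constants, but not on $z$, on matrix indices, or otherwise on the law of $\bH$.

\begin{theorem}[{\cite[Theorem 1.1]{AEK}}]\label{main}
Assume \eqref{moments} and (A1)--(A3), and fix $\gamma>0$. Uniformly on $\D(\gamma):=\{z:|z|\le10,\ \eta\ge M^{-1+\gamma}\}$ we have
\begin{align}
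\max_{i,j}|G_{ij}(z)-m(z)\delta_{ij}|&\prec\sqrt{\frac{\Im m(z)}{M\eta}}+\frac1{M\eta},\label{entry}\\
\Big|\frac1N\Tr\bG(z)-m(z)\Big|&\prec\frac1{M\eta}.\label{av}
\end{align}
Uniformly on the part of $\D(\gamma)$ where $|E|\ge2$, with $\kappa:=|E|-2$, we also have
\begin{equation}\label{out}
\Big|\frac1N\Tr\bG(z)-m(z)\Big|\prec\frac1{M(\kappa+\eta)}+\frac1{(M\eta)^2\sqrt{\kappa+\eta}}.
\end{equation}
\end{theorem}

In \cite{AEK} the last bound is stated under the further condition $\eta\sqrt{\kappa+\eta}\ge M^{-1+\gamma}$, which we will not need. There, as here, $\kappa$ is the distance from $E$ to the spectral edges.\footnote{The formula for this distance in the arXiv text of \cite{AEK} has $\max$ in place of $\min$; compare \cite[(2.15)]{EKYY}. With $\max$ the bound would be false. For the GUE and $\eta=N^{-3/4}$ it would give the error $N^{-1/2}$, whereas an eigenvalue in $[2,2+N^{-2/3}]$, which exists with probability bounded below, produces an error of order $N^{-1/4}$.}

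The hardest ingredient of the proof in \cite{EKYY,AEK} is \emph{fluctuation averaging}, which goes back to \cite{EYY2}: the errors in Schur's formula have some size $\Psi$, but their average has size $\Psi^2$. In \cite[Appendix B]{EKYY}, and for Wigner matrices in \cite[Section 7]{BK}, this is shown by expanding a high moment of the average in minors of arbitrarily high order and counting the terms. Other routes use recursive moment estimates, based on a Stein-type argument for Wigner matrices \cite{GNTT} or on cumulant expansions for variances of size $O(1/N)$ \cite{HKR}. The short dynamical proof in \cite{SW} gives a weak law in the bulk.

Our main point is that fluctuation averaging follows from a first order fact alone: removing one other row changes a Schur error by $O(\Psi^2)$. The tool is Lemma~\ref{averaging}, a version of an inequality for stable learning algorithms due to Bousquet, Klochkov and Zhivotovskiy \cite[Theorem 4]{BKZ}, who built on work of Feldman and Vondr\'ak \cite{FV}; see \cite{YL,NN} for refinements. The proof by bisection is that of \cite{BKZ}. We adapt it to $L^p$ hypotheses and to the rows of a Hermitian matrix, which are not independent. We know of no earlier use of this inequality for local laws.

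The deterministic part also becomes short. We centre the diagonal of $\bG$ at its own mean and use an exact equation for that mean. Then only one unweighted average has to be estimated, and the eigenvalue $-1$ is met only once. At that point we use the observation of \cite{AEK} that the diagonal of $\bG$ is orthogonal to the corresponding eigenvector. We reprove it by a trace identity, without the Perron--Frobenius normal form.

The remaining scheme is standard. Schur's formula, large deviation bounds, continuity in $\eta$ and a self-improving estimate are combined as in \cite{ESY,EYY1,EKYY,BK}. The passage from $\ell^2$ to $\ell^\infty$ at a logarithmic cost is as in \cite[Appendix A]{EKYY}, and Lemma~\ref{stability}(ii) is a form of the usual stability bound for a quadratic equation, cf.\ \cite{BK}. All of these steps are proved below. Apart from elementary resolvent identities, the only result that the proof quotes is Burkholder's inequality.

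\section{Two elementary lemmas}

The first lemma is probabilistic. Write $\norm{X}_p:=(\E|X|^p)^{1/p}$. For $2\le p<\infty$ and complex martingale differences $X_k$, Burkholder's inequality \cite[Theorem 3.2]{B} and the triangle inequality in $L^{p/2}$ give
\begin{equation}\label{burk}
\Big\|\sum_kX_k\Big\|_p\le K_p\Big\|\Big(\sum_k|X_k|^2\Big)^{1/2}\Big\|_p\le K_p\Big(\sum_k\norm{X_k}_p^2\Big)^{1/2},
\end{equation}
where $K_p$ depends only on $p$.

Let $\bH^{(i)}$ be $\bH$ with row and column $i$ deleted, and set
\[
P_i:=\E[\,\cdot\,|\,\bH^{(i)}],\qquad Q_i:=1-P_i,\qquad P_I:=\prod_{i\in I}P_i.
\]
Each $P_i$ integrates out some of the independent entries, so the $P_i$ are commuting projections and contractions on $L^p$. The bound \eqref{burk} applies to any family $(X_i)_{i\in I}$ such that
\begin{equation}\label{adapted}
P_iX_i=0,\qquad P_iX_k=X_k\qquad\text{for all }i,k\in I\text{ with }k>i\text{ in the second identity}.
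\end{equation}
Indeed, given $\bH^{(i)}$, the variable $X_i$ is centred and all $X_k$ with $k>i$ are fixed. So the family, read in decreasing order, is a martingale difference sequence.

\begin{lemma}[Averaging]\label{averaging}
Let $2\le p<\infty$, and let $Y_1,\dots,Y_N$ be functions of $\bH$ such that $P_iY_i=0$, $\norm{Y_i}_p\le\alpha$ and $\norm{Q_jY_i}_p\le\beta$ for all $i$ and all $j\ne i$. Then
\[
\Big\|\frac1N\sum_iY_i\Big\|_p\le\frac{K_p\,\alpha}{\sqrt N}+K_p^2\lceil\log_2N\rceil\,\beta.
\]
\end{lemma}

\begin{proof}
For $i\notin J$, the terms of the telescoping sum
$(1-P_J)Y_i=\sum_{j\in J}P_{\{l\in J:\,l<j\}}Q_jY_i$
satisfy \eqref{adapted}. Hence $\norm{(1-P_J)Y_i}_p\le K_p|J|^{1/2}\beta$.

Put $T_I:=\sum_{i\in I}P_{I\setminus\{i\}}Y_i$. For disjoint $I$ and $J$,
\[
T_I+T_J-T_{I\cup J}=\sum_{i\in I}P_{I\setminus\{i\}}(1-P_J)Y_i+\sum_{i\in J}P_{J\setminus\{i\}}(1-P_I)Y_i.
\]
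The terms of each sum again satisfy \eqref{adapted}, so
\[
\norm{T_I+T_J-T_{I\cup J}}_p\le2K_p^2\sqrt{|I||J|}\,\beta\le K_p^2\,|I\cup J|\,\beta.
\]
Start from $\{1,\dots,N\}$, and in each round halve, as evenly as possible, every set with more than one element. A round changes the sum of the $T_I$ by at most $K_p^2N\beta$ in $L^p$. After $\lceil\log_2N\rceil$ rounds this sum is $\sum_iT_{\{i\}}=\sum_iY_i$. At the start it is $T_{\{1,\dots,N\}}$, whose norm is at most $K_p\sqrt N\alpha$ by \eqref{burk} and \eqref{adapted}.
\end{proof}

The second lemma is deterministic. For $\mathbf x\in\mathbb C^N$ write $\norm{\mathbf x}:=\max_i|x_i|$ and $[\mathbf x]:=N^{-1}\sum_ix_i$. Products of vectors are taken entrywise, and $\one:=(1,\dots,1)$. Let
\[
\bg:=(G_{ii})_{i=1}^N,\qquad \bw:=\bg-[\bg]\one,\qquad \Lambda:=\norm{\bg-m\one},\qquad \Theta:=|[\bg]-m|.
\]
Thus $\Theta\le\Lambda\le\Theta+\norm\bw$ and $\norm\bw\le2\Lambda$. The errors in the vector and scalar self-consistent equations are
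\[
\bd:=\one+z\bg+\bg\,(\bS\bg),\qquad r:=1+z[\bg]+[\bg]^2.
\]
Finally, put $L:=\log N$ and $\sigma:=|m-1/m|=|z-2|^{1/2}|z+2|^{1/2}$. These two expressions show that $\sigma\ge\max\{\Im m,\eta\}$ and that $\sigma$ increases with $\eta$.

\begin{lemma}[Stability]\label{stability}
Let $\bS$ be an irreducible variance matrix satisfying (A2) and (A3). Let $\bH$ be any Hermitian matrix with $h_{ij}=0$ whenever $s_{ij}=0$. For $N\ge N_0(\rho)$ and $z=E+\ii\eta$ with $0<\eta\le L^3$, the following statements hold.
\begin{itemize}
\item[(i)] We have $r=[\bd]-[\bw\,(\bS\bw)]$. If $\Lambda\le L^{-2}$, then $\norm\bw\le C(\rho)L\norm\bd$.
\item[(ii)] If $|r(E+\ii y)|\le R$ for all $y\in[\eta,L^3]$, then $\Theta(\Theta+\sigma)\le15R$ at $z$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We first check that $\bw$ is orthogonal to every real $\bff$ with $\bS\bff=\pm\bff$. By (A2), such a vector satisfies $\sum_{i,j}s_{ij}(f_i\mp f_j)^2=0$, so $f_i=\pm f_j$ whenever $s_{ij}>0$. For the upper sign, irreducibility makes $\bff$ constant, and $[\bw]=0$. For the lower sign, $\bF:=\operatorname{diag}(\bff)$ anticommutes with $\bH$, and $\Tr\bF=0$ because $\bff\perp\one$. Since $\bH\bG=\bG\bH=1+z\bG$,
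\[
0=\Tr(\bF\bH+\bH\bF)\bG=2\Tr\bF(1+z\bG)=2z\sum_if_ig_i=2z\sum_if_iw_i .
\]
Now (A3) and a comparison with the Euclidean norm give $\norm{\bS^n\bw}\le\rho^n\sqrt N\norm\bw$. Choose $n\le C(\rho)L$ with $\rho^n\sqrt N\le1/4$.

Substituting $\bg=[\bg]\one+\bw$ in the definition of $\bd$, we get
\[
\bd=r\one+(z+[\bg])\bw+\bg\,(\bS\bw).
\]
As $[\bw]=[\bS\bw]=0$, averaging gives the formula for $r$. In particular $|r|\le\norm\bd+2\Lambda\norm\bw$. Using $z=-m-1/m$, we can rewrite the same identity as
\[
(1-m^2\bS)\bw=m\big(r\one-\bd+([\bg]-m)\bw+(\bg-m\one)(\bS\bw)\big).
\]
The right side has norm at most $2\norm\bd+4\Lambda\norm\bw$. Since $m^2\bS$ is a contraction for $\norm\cdot$, the identity $\bw=\sum_{k=0}^{n-1}(m^2\bS)^k(1-m^2\bS)\bw+(m^2\bS)^n\bw$ yields
\[
\norm\bw\le2n\norm\bd+(4n\Lambda+\tfrac14)\norm\bw.
\]
If $\Lambda\le L^{-2}$ and $N$ is large, then $4n\Lambda\le1/4$, and so $\norm\bw\le4n\norm\bd$.

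(ii) The factorization $r=([\bg]-m)([\bg]-1/m)$ gives $\Theta|\Theta-\sigma|\le R$ on the segment from $z$ to $E+\ii L^3$. If $\sigma(z)^2\le4R$, then $\Theta\le\sigma+\sqrt R\le3\sqrt R$ at $z$, and the claim follows. Otherwise $\sigma^2>4R$ on the whole segment, so $\Theta\ne\sigma/2$ there. At the upper end, $\Theta\le2L^{-3}<\sigma/2$. By continuity $\Theta<\sigma/2$ at $z$, and therefore $\Theta(\Theta+\sigma)\le3\Theta(\sigma-\Theta)\le3R$.
\end{proof}

\section{Proof of Theorem \ref{main}}

We may assume that $\bS$ is irreducible. Indeed, $h_{ij}=0$ almost surely when $s_{ij}=0$, so $\bH$ and $\bG$ split into blocks along the irreducible components of $\bS$. By (A1) and (A2), each block has size $N'\in[M,N]$, and it satisfies the hypotheses with the same $M$ and the same constants. As $N^\delta\le N'\le N$, a bound $\prec$ for a block also holds with respect to $N$. It remains to take a union bound and to note that $N^{-1}\Tr\bG$ is a convex combination of the normalized traces of the blocks.

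We may also assume that $\gamma<1$ and that $N$ is large. We work on the domain
\[
\D:=\{E+\ii\eta:\ |E|\le10,\ M^{-1+\gamma}\le\eta\le L^3\}\supset\D(\gamma),
\]
and abbreviate
\[
u:=\frac1{M\eta},\qquad c:=\frac{\delta\gamma}6,\qquad \Lambda_o:=\max_{i\ne j}|G_{ij}|.
\]
The function $\Im m/\eta=\int\varrho(x)|x-z|^{-2}\,\mathrm dx$ decreases with $\eta$ and is at least $(|z|+2)^{-2}$. Also $|1/m|\le|z|+1$. Hence on $\D$
\begin{equation}\label{basic}
N^{-2}\le u\le N^{-6c},\qquad |1/m|\prec1,\qquad M^{-1}\prec u\Im m.
\end{equation}

By union bounds, $\prec$ is preserved under sums, products and maxima over indices. We use two more of its properties.
\begin{itemize}
\item[(P1)] Let $\psi\ge N^{-C}$ be deterministic. If $\norm X_p\prec\psi$ for every fixed $p$, then $|X|\prec\psi$ by Markov's inequality. The converse holds if $\norm X_p\prec N^C$ for every fixed $p$, because $\norm X_p\le N^\eps\psi+\norm X_{2p}\,\mathbb P(|X|>N^\eps\psi)^{1/(2p)}$.
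\item[(P2)] If $X(z)\prec1$ on $\D$ and $X$ is $N^C$-Lipschitz, then $\sup_\D X\prec1$, by a union bound over a grid of mesh $N^{-C}$.
\end{itemize}
The Lipschitz condition will be automatic: on $\D$, the functions $G_{ij}$ and $m$ and their derivatives are bounded by $N^2$, and we only divide by quantities that are at least $N^{-4}$.

\medskip\noindent\textbf{Step 1: Schur's formula.}
Let $\bG^{(i)}$ be the resolvent of $\bH^{(i)}$, padded with zeros in row and column $i$. Block inversion gives, for $j\ne i$ and all $k,l$,
\begin{equation}\label{schur}
\begin{gathered}
\frac1{g_i}=h_{ii}-z-\sum_{k,l}h_{ik}G^{(i)}_{kl}h_{li},\qquad
G_{ij}=-g_i\sum_kh_{ik}G^{(i)}_{kj},\\
G^{(i)}_{kl}=G_{kl}-\frac{G_{ki}G_{il}}{g_i}.
\end{gathered}
\end{equation}
From $\bG-\bG^*=2\ii\eta\,\bG\bG^*$ we have Ward's identity $\sum_l|G_{kl}|^2=\sum_l|G_{lk}|^2=\Im G_{kk}/\eta$, and likewise for $\bG^{(i)}$. Define
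\[
Y_i:=Q_i\frac1{g_i},\qquad A_i:=\sum_ks_{ik}\big(g_k-G^{(i)}_{kk}\big)=\frac1{g_i}\sum_ks_{ik}G_{ki}G_{ik}.
\]
Then $P_i(1/g_i)=-z-(\bS\bg)_i+A_i$. This and Ward's identity give
\begin{equation}\label{sce}
\bd=\bg\,(\bY+\bA),\qquad |g_iA_i|\le u\Im g_i,\qquad |A_i|\le u.
\end{equation}

For coefficients $b_k$ and $B_{kl}$ that depend only on $\bH^{(i)}$, we have
\begin{equation}\label{lde}
\begin{gathered}
\Big|\sum_kb_kh_{ik}\Big|^2\prec\sum_ks_{ik}|b_k|^2,\\
\Big|\sum_{k,l}B_{kl}(h_{ik}h_{li}-\delta_{kl}s_{ik})\Big|^2\prec\sum_{k,l}s_{ik}s_{il}|B_{kl}|^2.
\end{gathered}
\end{equation}
To see this, condition on $\bH^{(i)}$. By Markov's inequality it suffices to prove the corresponding $L^p$ bounds. For the linear sum and for the terms with $k=l$, they follow from \eqref{moments} and \eqref{burk}. The terms with $l<k$ form a sum of martingale differences $h_{ik}\sum_{l<k}B_{kl}h_{li}$. The two factors are independent, so we apply \eqref{burk} to the outer sum and then to the inner one. The terms with $l>k$ are treated in the same way.

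Apply \eqref{lde} to the first two formulas in \eqref{schur}, and use (A1), Ward's identity and \eqref{basic}. For $j\ne i$ we obtain
\begin{align}
|Y_i|^2&\prec M^{-1}+u\Im\big((\bS\bg)_i-A_i\big)\prec u(\Im m+\Lambda+u),\label{Y}\\
|G_{ij}|^2&\prec u|g_i|^2\Im G^{(i)}_{jj}\le u|g_i|^2(\Im m+\Lambda)+u|g_i|\Lambda_o^2.\label{off}
\end{align}

\medskip\noindent\textbf{Step 2: Reduction to $\Theta$.}
Since $|g_i|\le1+\Lambda$, the bounds \eqref{sce} and \eqref{Y} give $\norm\bd\prec(1+\Lambda)^2\sqrt u$. Apply (P2) to the ratio of the two sides. For any $D$ and large $N$, with probability at least $1-N^{-D}$,
\[
\norm\bd\le(1+\Lambda)^2N^{-2c}\qquad\text{on all of }\D.
\]
On this event fix $E$ and decrease $\eta$ from $L^3$, where $\Lambda\le2L^{-3}<L^{-2}$. As long as $\Lambda\le L^{-2}$, Lemma~\ref{stability}(i) gives $\norm\bw\le CLN^{-2c}$ and $|r|\le CN^{-2c}$. Part (ii) then gives $\Theta\le CN^{-c}$, so that $\Lambda\le CN^{-c}<L^{-2}$. By continuity $\Lambda$ never reaches $L^{-2}$. In view of \eqref{basic}, we have shown that on $\D$
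\begin{equation}\label{weak}
\Lambda\prec N^{-c},\qquad |g_i|+|1/g_i|\prec1,\qquad \norm\bw\prec\norm\bd\prec\norm\bY+u.
\end{equation}

After we maximize \eqref{off} over $i\neq j$, its last term can be absorbed in the left side. Together with \eqref{sce}, \eqref{Y} and \eqref{weak}, this gives
\[
\Lambda_o^2+\norm\bY^2+\norm\bw^2+\norm{\bg\bA}\prec u(\Im m+\Lambda+u)\le u(\Im m+\Theta+u)+u\norm\bw.
\]
The term $u\norm\bw\le N^\eps u^2+N^{-\eps}\norm\bw^2$ can be absorbed too, for any $\eps>0$. Hence
\begin{equation}\label{reduction}
\Lambda_o^2+\norm\bY^2+\norm\bw^2+\norm{\bg\bA}\prec u(\Im m+\Theta+u).
\end{equation}

\medskip\noindent\textbf{Step 3: Fluctuation averaging.}
We claim that for each fixed $a\in[0,1]$,
\begin{equation}\label{improve}
\Theta\prec u^a\ \text{ on }\D\qquad\Longrightarrow\qquad\Theta(\Theta+\sigma)\prec\Psi^2:=u(\Im m+u^a)\ \text{ on }\D.
\end{equation}
Assume $\Theta\prec u^a$. Then every term on the left of \eqref{reduction} is $\prec\Psi^2$. Let $j\ne i$. By \eqref{schur} and \eqref{weak} we have $|G^{(j)}_{ii}-m|\prec\Lambda+\Lambda_o^2\prec N^{-c}$, so $|1/G^{(j)}_{ii}|\prec1$. Therefore
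\[
\Delta_{ij}:=\frac1{g_i}-\frac1{G^{(j)}_{ii}}=-\frac{G_{ij}G_{ji}}{g_i\,g_j\,G^{(j)}_{ii}}\qquad\text{satisfies}\qquad|\Delta_{ij}|\prec\Psi^2.
\]
By Schur's formula, both $|1/g_i|$ and $|1/G^{(j)}_{ii}|$ are at most $|h_{ii}|+|z|+\eta^{-1}\sum_k|h_{ik}|^2$, which has $L^p$ norm $O(N)$ for fixed $p$. So (P1) applies to $Y_i$ and to $\Delta_{ij}$. Since $Q_j$ annihilates $1/G^{(j)}_{ii}$, we get for every fixed $p\ge2$
\[
\norm{Y_i}_p\prec\Psi,\qquad\norm{Q_jY_i}_p=\norm{Q_iQ_j\Delta_{ij}}_p\le4\norm{\Delta_{ij}}_p\prec\Psi^2.
\]
Moreover $N^{-1}\le M^{-1}\prec\Psi^2$ by \eqref{basic}. Lemma~\ref{averaging} and (P1) now give
\[
|[\bY]|\prec N^{-1/2}\Psi+\Psi^2\prec\Psi^2.
\]

By Lemma~\ref{stability}(i) and \eqref{sce},
\[
r=[\bg][\bY]+[\bw\bY]+[\bg\bA]-[\bw\,(\bS\bw)].
\]
The modulus of each term is $\prec\Psi^2$, so $\sup_\D|r|/\Psi^2\prec1$ by (P2). As $\Psi$ decreases with $\eta$, we may apply Lemma~\ref{stability}(ii) with $R=N^\eps\Psi(z)^2$ for any $\eps>0$. This proves \eqref{improve}.

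\medskip\noindent\textbf{Step 4: Conclusion.}
Because $\Im m\le\sigma$, the conclusion of \eqref{improve} implies $\Theta\sigma+\Theta^2\prec u\sigma+u^{1+a}$. Comparing the two sides term by term, we find
\[
\Theta\prec u+u^{(1+a)/2}\le2u^{(1+a)/2}.
\]
By \eqref{weak} we can start from $a=0$. After $k$ iterations, $\Theta\prec u^{1-2^{-k}}\le N^{2^{1-k}}u$. This holds for every fixed $k$, so $\Theta\prec u$, which is \eqref{av}. Then \eqref{reduction} gives
\[
\max_{i,j}|G_{ij}-m\delta_{ij}|\le\Lambda_o+\norm\bw+\Theta\prec\sqrt{u\Im m}+u,
\]
which is \eqref{entry}.

Finally, let $|E|\ge2$. Then $\sigma^2=|z-2||z+2|\ge\kappa+\eta$. Since $\varrho$ is at most $\sqrt t$ at distance $t$ from either edge,
\[
\frac{\Im m}\eta\le\int_0^\infty\frac{2\sqrt t\,\mathrm dt}{(t+\kappa+\eta)^2}=\frac\pi{\sqrt{\kappa+\eta}}.
\]
So \eqref{improve} with $a=1$ yields
\[
\Theta\prec\frac{u\Im m+u^2}\sigma\le\frac\pi{M(\kappa+\eta)}+\frac1{(M\eta)^2\sqrt{\kappa+\eta}}.
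\]
This proves \eqref{out} and completes the proof of Theorem~\ref{main}.\qed

\end{document}
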